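# Factor Models with a Continuum of Local Factors: A Mirror Law for Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local factors, each affecting $n^\alpha$ of $n$ series, can explain a scree plot with no gap. We study panels with $T\asymp n$ periods in which factors of a given size are numerous enough to cover the cross section, up to a logarithm. Loadings are orthogonal and strengths are regularly spaced. Under moment and anti-concentration conditions that allow serial and cross-sectional dependence, the individual principal components are consistent if $\alpha>1/2$. If $\alpha<1/2$, almost all of them are inconsistent, and their loadings spread over $n^{1-\alpha+o(1)}$ series: the more local the factors, the more pervasive they appear. We also find the exact limit when the errors are Gaussian white noise and the factors are independent linear processes with common autocorrelations and smooth, possibly non-Gaussian, innovations. A typical component is then a Gaussian combination of factors with a Cauchy variance profile, and its partial sums converge to a universal curve.

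JEL-Classification: C38, C55

KEYWORDS: local factors, weak factors, principal components, sparsity, eigenvector delocalization

## 1 Introduction

The leading eigenvalues of large economic panels tend to decline gradually. Freyaldenhoven (2021) attributes this to local factors, which affect $n^\alpha$ of the $n$ series. He argues that those with $\alpha>1/2$ are the economically relevant ones and proves that principal components estimate them consistently. He also proposes to learn about a factor's reach from partial sums of its eigenvector.

Later work suggests that the cutoff $1/2$ has no special role in estimation. With $T\asymp n$, any $\alpha>0$ suffices for consistency (Bai and Ng 2023). However, these papers hold the number of factors fixed, as does the result of Wei and Zhang (2024) that principal components nearly preserve sparsity. A fixed number of local factors reaches a vanishing share of the panel. If most firms belong to some sector of size $n^\alpha$, there are about $n^{1-\alpha}$ such sectors.

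This paper determines what principal components estimate in that case. We assume $T\asymp n$, orthogonal loadings and regularly spaced strengths, and obtain three results.

1. **The cutoff $1/2$ is sharp.** Under moment and anti-concentration conditions, the components are consistent for their factors if $\alpha>1/2$, and almost all are inconsistent if $\alpha<1/2$ (Theorems 1 and 2). Independence is not required, over time or across factors.

2. **Below the cutoff, estimated loadings obey a mirror law.** Under the same conditions, with bounded loadings and bounded overlap, it takes $n^{\max(\alpha,1-\alpha)+o(1)}$ series to account for half of a typical eigenvector (Theorem 3). Factors affecting $n^{1/4}$ series produce eigenvectors as broad as those of factors affecting $n^{3/4}$.

3. **The limit has a universal shape.** Suppose that the errors are Gaussian white noise and the factors are independent linear processes, with common autocorrelations and smooth innovations having four moments. Beyond rank $\sqrt n$, a typical eigenvector is then asymptotically Gaussian with a Cauchy variance profile (Theorem 4). The width of the profile depends on the law of the factors only through their summed squared autocorrelations.

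A heuristic calculation explains the exponents. Among $K$ factors of comparable size, neighboring strengths differ by a fraction $1/K$. Sample correlations between factors are of order $T^{-1/2}$, and exceed this spacing once $K\gg\sqrt T$. Each component then mixes about $K^2/T$ factors. With $K=n^{1-\alpha}$, these factors cover $n^\alpha K^2/T\asymp n^{1-\alpha}$ series.

The consistency half of the first result is essentially known from Jirak and Wahl (2023) and Wahl (2019), whose weighting of the perturbation we use. Cai et al. (2020) allow a slowly growing number of diverging eigenvalues. Our contribution concerns the ranks at which such perturbation expansions fail. Ledoit and Péché (2011) obtain averaged eigenvector overlaps, and Ding et al. (2024) obtain eigenvector distributions, for bounded spectra and independent observations.

The transition is analogous to that of the Rosenzweig–Porter model, a diagonal matrix plus a small Wigner matrix. Cauchy profiles and partial delocalization are known there (Allez and Bouchaud 2014, von Soosten and Warzel 2019, Benigni 2020). See also Cipolloni et al. (2026) and Fyodorov et al. (2026). A factor model has an unbounded spectrum and dependent entries. In place of the eigenvector dynamics of Bourgade and Yau (2017), we prove an inequality showing that neighboring components are randomly rotated (Theorem 5). It needs a curvature bound on the log-density and a norm bound, but no independence. Our Theorem 2 adapts an interlacing argument of Erdős et al. (2009).

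Two economies illustrate the setting.

**Example 1. Sectors of comparable size.** A fixed share of firms is divided into sectors with about $n^\alpha$ members each and regularly spaced strengths. Sectoral shocks may be serially correlated and may share a volatility process.

**Example 2. Zipf's law.** There are $n^{1-\delta}$ disjoint sectors. Sector $j$ has strength $s_j=n/(2j\log n)$ and $\lceil s_j\rceil$ members, with loadings of equal magnitude. Moving down the scree plot, typical eigenvectors narrow until rank $n^{1/2+o(1)}$. After that they widen, although the sectors keep shrinking.

## 2 A Model with a Continuum of Local Factors

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ do not depend on $n$ and may change between lines. Integer parts are omitted.

The data are
$$\underset{(T\times n)}{X}=\underset{(T\times r)}{F}\ \underset{(r\times n)}{\Lambda'}+\underset{(T\times n)}{e},$$
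where $r\le n$ may grow and $\Lambda$ is nonrandom. The columns of $F$ and $\Lambda$ are $f_j$ and $\lambda_j$. We study ranks of order $K=K_n$ and put $\mathcal R=\{K/4,\dots,4K\}$.

**Assumption 1.**

*(a) $T\asymp n$.*

*(b) $\Lambda'\Lambda=\operatorname{diag}(s_1,\dots,s_r)$, with $s_1\ge\dots\ge s_r>0$ and $\sum_js_j\le Cn$.*

*(c) $K\to\infty$, $K\le n^{1-c}$, $4K<r$ and $Ks_K\ge cn/\log n$.*

*(d) $c/K\le\log(s_j/s_{j+1})\le C/K$ for $j\in\mathcal R$.*

Part (c) is the coverage condition, and part (d) describes a scree plot without gaps. Let $u_j=\lambda_j/\sqrt{s_j}$, and complete these vectors to an orthogonal matrix $U=(u_1,\dots,u_n)$.

**Assumption 2.** *$\|e\|=O_p(\sqrt n)$. For all $j,l\le r$ and all nonrandom unit vectors $u$,*
$$\mathbb E\big(f_j'f_l/T-1\{j=l\}\big)^2\le C/T,\qquad \mathbb E(f_j'eu)^2\le CT.$$

**Assumption 3.** *For $j\in\mathcal R$, conditionally on $e$ and the other factors, the projection of $f_j$ on any five-dimensional subspace of $\mathbb R^T$ has a density bounded by $C$.*

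**Assumption 4.** *For $j\in\mathcal R$, the entries of $\lambda_j$ are bounded by $C$, and its support $\mathcal A_j$ has at most $Cs_K$ elements. Each series belongs to at most $C$ of these supports.*

Assumption 2 contains weak dependence conditions of the usual kind. Assumption 4 says that factors in $\mathcal R$ are local, with $|\mathcal A_j|\asymp s_K$.

Assumption 3 gives each factor some randomness of its own. A vector of independent variables with bounded densities has bounded five-dimensional marginal densities (Rudelson and Vershynin 2015). The assumption therefore covers linear transformations of such innovations with singular values bounded below, including multiplication by a common volatility process that is independent of them.

Assumption 3 excludes the exact normalization $F'F/T=I_r$. With many factors, imposing that normalization together with diagonal $\Lambda'\Lambda$ can itself destroy locality. This is the case $e=0$ of Theorem 3.

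### 2.1 Defining the breadth of a principal component

Let $\psi_k$ and $\hat u_k$ be the $k$th eigenvalue and unit eigenvector of $X'X/T$. The sign of $\hat u_k$ is chosen at random. The estimated loadings are $\hat\lambda_k=\sqrt{\psi_k}\,\hat u_k$.

Following Freyaldenhoven (2021), let $H_k(z)$ be the sum of the $z$ largest squared entries of $\hat u_k$. We define the *breadth* of the component as
$$\hat z_k=\min\{z:H_k(z)\ge1/2\}.$$

A rank $k$ is *typical* if it is drawn uniformly from $\{K+1,\dots,2K\}$, independently of the data. A limit in probability for typical $k$ thus describes all but a vanishing fraction of these components.

Put $s=s_K$ and $M=K^2/T$. Let $d_j=s_j/s$ for $j\le r$, $d_j=0$ for $j>r$, and $D=\operatorname{diag}(d_j)$. Assumption 1 gives
$$\sum_{j\le n}(d_j+1/s)\le Cn/s\le CK\log n,\qquad M\log^2n=o(K).\tag{1}$$
Define
$$Y=XU/\sqrt{Ts},\qquad S=Y'Y,\qquad \ell_k=\psi_k/s,\qquad c_{kj}=\hat u_k'u_j.$$
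The columns of $Y$ are $y_j=(\sqrt{s_j}f_j+eu_j)/\sqrt{Ts}$, with the first term absent for $j>r$. The matrix $S$ has eigenvalues $\ell_k$ and eigenvectors $(c_{kj})_j$.

If $v_k$ is the corresponding left singular vector, then
$$v_k'y_j=\sqrt{\ell_k}\,c_{kj}.\tag{2}$$
Hence, for $j\in\mathcal R$, the estimated factor $\hat F_k=\sqrt T v_k$ satisfies $\hat F_k'f_j/T=\sqrt{\ell_k/d_j}\,c_{kj}+o_p(1)$. The coefficients $c_{kj}$ therefore govern the consistency of both factors and loadings.

## 3 Asymptotics with Many Factors

### 3.1 How Far Can a Component Spread?

Fix $x=d_k$ for some $k\in[K/2,3K]$ and a width $w\ge c/K$. Let $Q=(|D-x|+w)^{-1/2}$.

**Lemma 1.** *Under Assumptions 1–2, $S-D=W+W_0$, where, uniformly in $x$ and $w$,*
$$\mathbb E\|QWQ\|_F^2\le CM\log^2n,\qquad \|QW_0Q\|=O_p\Big(\frac{M\log n}{Kw}\Big).$$

*Proof.* Take $W_0=U'e'eU/(Ts)$. Its norm is $O_p(1/s)$, so the second bound follows from (1) and $\|Q\|^2\le1/w$.

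Assumption 2 gives $\mathbb EW_{jl}^2\le C(d_j+1/s)(d_l+1/s)/T$. Therefore
$$\mathbb E\|QWQ\|_F^2\le\frac CT\Big(\sum_j\frac{d_j+1/s}{|d_j-x|+w}\Big)^2.$$
For $j\in\mathcal R$ we have $|d_j-x|\ge c|j-k|/K$, so these terms sum to at most $CK\log n$. For the other terms $|d_j-x|\ge c$, and (1) applies. □

**Lemma 2.** *Let $\delta\le1/10$. If a unit vector $a$ satisfies*
$$\|Q(S-D)a\|\le\delta\|Q^{-1}a\|,\qquad\|(S-x)a\|\le\delta w,$$
*then $\sum_{j:|d_j-x|>w}a_j^2\le20\delta^2$.*

*Proof.* Put $h=Q^{-1}a$, so that $\|h\|\ge\sqrt w$. The hypotheses give $\|Q(D-x)a\|\le2\delta\|h\|$.

Call $j$ far if $|d_j-x|>w$. For such $j$, the $j$th entry of $Q(D-x)a$ has magnitude at least $|h_j|/2$. Hence $\|h_{\rm far}\|\le4\delta\|h\|$. The remaining entries of $h$ have squared norm at most $2w$, so $\|h\|^2\le2w/(1-16\delta^2)$. Finally, $\|a_{\rm far}\|^2\le\|h_{\rm far}\|^2/(2w)\le20\delta^2$. □

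When $M$ is large, $QWQ$ need not be small. It is small, however, after removing a number of directions of order $M\log^2n$. This is enough to control most components.

**Theorem 1.** *Suppose Assumptions 1–2 hold.*

*(a) If $K\log n=o(\sqrt n)$, then $\mathbb Ec_{kk}^2\to1$ uniformly in $k\in[K/2,3K]$.*

*(b) For every sequence $k\in[K/2,3K]$, $\ell_k-d_k=o_p(1)$. If $N/(1+M\log^2n)\to\infty$, then*
$$\frac1K\sum_{k=K/2}^{3K}\ \sum_{j:|j-k|>N}c_{kj}^2=o_p(1).$$

*Proof.* (a) Take $x=d_k$, and $w=c/K$ smaller than the adjacent gaps. By Lemma 1, $\delta=\|Q(S-D)Q\|=o_p(1)$. We have
$$D-\delta Q^{-2}\preceq S\preceq D+\delta Q^{-2}.$$
The maps $t\mapsto t\pm\delta(|t-x|+w)$ are increasing when $\delta<1$. Thus $|\ell_k-x|\le\delta w$, and Lemma 2 applies to the $k$th eigenvector.

(b) By (1), we may assume $N=o(K)$. Fix a small $\delta>0$, and divide the ranks into runs $I$ of between $\delta N$ and $2\delta N$ consecutive indices. For a run starting at $k_0$, take $x=d_{k_0}$ and $w=c_0N/K$. Choose $c_0$ so that $|d_j-x|\le w$ implies $|j-k_0|\le N/2$.

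Let $W_1$ be the part of the spectral decomposition of $QWQ$ with eigenvalues exceeding $\delta$ in magnitude. Its rank is $q\le\|QWQ\|_F^2/\delta^2=o_p(N)$. Put $S_1=S-Q^{-1}W_1Q^{-1}$. By Lemma 1, with probability tending to one,
$$\|Q(S_1-D)Q\|\le2\delta,\qquad q\le\delta N.$$

The eigenvalue $\ell_k$ lies between the $(k+q)$th and $(k-q)$th eigenvalues of $S_1$. The comparison used in (a) then gives $|\ell_k-x|\le C\delta w$ for all $k\in I$. This proves the first claim.

Consider the span of the eigenvectors of $S$ with ranks in $I$. Within it, the condition $W_1Q^{-1}a=0$ defines a subspace of codimension at most $q$. Every unit vector in that subspace satisfies Lemma 2, with $C\delta$ in place of $\delta$. Taking traces,
$$\sum_{k\in I}\sum_{j:|j-k|>N}c_{kj}^2\le C\delta^2|I|+q.$$
The left side never exceeds $|I|$, and the probability bounds are uniform over runs. Take expectations, sum over runs, and let $\delta\to0$. □

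### 3.2 How Far Must It Spread?

**Theorem 2.** *Under Assumptions 1–3, for typical $k$ and nonrandom $1\le N\le K/2$,*
$$c_{kk}^2=O_p(1/M),\qquad\sum_{j:|j-k|\le N}c_{kj}^4=O_p(N/M^2).$$
*In particular, if $K/\sqrt n\to\infty$, then $\hat u_k$ is asymptotically orthogonal to $u_k$.*

*Proof.* Fix $k$ and $j\in\mathcal R$. Let $(\mu_i,a_i)$ be the ordered eigenpairs of $YY'-y_jy_j'$. They depend only on $e$ and the factors other than $f_j$. The eigenvalue equation gives
$$(\ell_k-\mu_i)\,a_i'v_k=(a_i'y_j)(y_j'v_k).$$
By interlacing, $\mu_k,\dots,\mu_{k+4}$ lie in $[\ell_{k+5},\ell_k]$. Let $P$ project on $a_k,\dots,a_{k+4}$. Squaring, summing and using (2),
$$\ell_kc_{kj}^2\|Py_j\|^2\le(\ell_k-\ell_{k+5})^2.$$
Thus
$$c_{kj}^2\le\frac{T(\ell_k-\ell_{k+5})^2}{\ell_kd_j}\,\chi_{kj},\qquad\chi_{kj}=\big\|P(f_j+eu_j/\sqrt{s_j})\big\|^{-2}.$$
The function $\|t\|^{-4}$ is locally integrable on $\mathbb R^5$. Assumption 3 therefore gives $\mathbb E\chi_{kj}^2\le C$.

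The average of $\ell_k-\ell_{k+5}$ over $K<k\le2K$ is at most $5\ell_K/K$. By Theorem 1(b), $\ell_K$ and $1/\ell_{2K}$ are $O_p(1)$. For typical $k$, the coefficient of $\chi_{kj}$ is consequently $O_p(T/K^2)$, uniformly in $j\in\mathcal R$. Markov's inequality gives both claims. □

### 3.3 Which Factors Look Pervasive?

**Theorem 3 (Mirror law).** *Under Assumptions 1–4, for typical $k$,*
$$\frac{\hat z_k}{s}=O_p(1+M\log^2n),\qquad\frac{s}{\hat z_k}=O_p\Big(\min\Big\{1,\frac{\log^2n}{M}\Big\}\Big).$$
*If the factors in $\mathcal R$ affect $n^{\alpha+o(1)}$ series each, then*
$$\frac{\log\hat z_k}{\log n}\ \xrightarrow{p}\ \max\{\alpha,1-\alpha\}.$$

*Proof.* Let $N=L_n(1+M\log^2n)$, where $L_n\to\infty$ arbitrarily slowly. Put $\tilde u=\sum_{|j-k|\le N}c_{kj}u_j$. Theorem 1(b) gives $\|\hat u_k-\tilde u\|=o_p(1)$. Since $\tilde u$ has at most $CsN$ nonzero entries, $\hat z_k\le CsN$ with probability tending to one.

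By Assumption 4, $\sum_iu_{ij}^4\le C/s$ for $j\in\mathcal R$. Bounded overlap and Theorem 2 then give
$$\sum_i\tilde u_i^4\le\frac Cs\sum_{|j-k|\le N}c_{kj}^4=O_p\Big(\frac1s\min\Big\{1,\frac N{M^2}\Big\}\Big).\tag{3}$$
With probability tending to one, some $\hat z_k$ entries of $\tilde u$ have squared norm at least $1/4$. Cauchy–Schwarz then yields $\hat z_k\sum_i\tilde u_i^4\ge1/16$.

Both bounds follow because $L_n$ is arbitrary. For the last claim, substitute $s=n^{\alpha+o(1)}$ and $M=n^{1-2\alpha+o(1)}$. □

Breadth alone thus cannot separate relevant from irrelevant factors. Comparing it with the eigenvalue can.

**Corollary 1.** *Suppose Assumptions 1–4 hold, $s=n^{\alpha+o(1)}$, and $k$ is typical.*

*(a) The probability that $\hat z_k\le\psi_k\log n$ tends to one if $\alpha>1/2$, and to zero if $\alpha<1/2$.*

*(b) If $\alpha<1/2$ and $t_n=n^{-o(1)}$, the entries of $\hat\lambda_k$ exceeding $t_n$ in magnitude carry a share $o_p(1)$ of $\|\hat\lambda_k\|^2$.*

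*Proof.* Theorem 1(b) gives $\psi_k/s_k\xrightarrow{p}1$, so (a) follows from Theorem 3.

For (b), separate the entries according to whether $|\tilde u_i|\ge|\hat u_{ik}|/2$. The share is then at most
$$16\psi_kt_n^{-2}\sum_i\tilde u_i^4+4\|\hat u_k-\tilde u\|^2,$$
which is $o_p(1)$ by (3). □

The rule in (a) finds the cutoff $\sqrt n$ without taking it as an input. Part (b) shows that discarding small estimated loadings does not recover factors below the cutoff.

## 4 Determining the Exact Shape of the Loadings

Stronger assumptions remove the logarithms and identify the limit.

**Assumption 5.**

*(a) $K/\sqrt n\to\infty$, and $j\log(s_j/s_{j+1})\to\beta>0$ uniformly in $j\in\mathcal R$.*

*(b) $F=L\varepsilon$ for a nonrandom $T\times T$ matrix $L$. The matrix $B=LL'$ has unit diagonal and eigenvalues in $[c,C]$, and $\operatorname{tr}B^2/T\to\varpi$.*

*(c) The entries of $\varepsilon$ are independent, with mean zero, variance one and fourth moments at most $C$. Each has a positive $C^2$ density $p$ with $(\log p)''\ge-C$.*

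*(d) The entries of $e$ are independent standard normal variables, independent of $F$.*

Part (c) permits standardized Student innovations with more than four degrees of freedom. The constant $\varpi$ is Bartlett's (1935) sum of squared autocorrelations. For an AR(1) with coefficient $\rho$, it equals $(1+\rho^2)/(1-\rho^2)$.

We repeatedly use the bound
$$\mathbb E|a'Aa-\operatorname{tr}A|^2\le C\|A\|_F^2,\tag{4}$$
valid when $a$ has independent standardized entries with bounded fourth moments. Together with the usual bound on the norm of a Gaussian matrix, it shows that Assumption 5 implies Assumption 2.

Let $\mathsf C_m(t)=m/\{\pi(t^2+m^2)\}$ be the Cauchy density with scale $m$. For $\xi_0\sim N(0,1)$, define
$$\Phi(y)=\inf_{h\ge0}\Big\{hy+\int_{\mathbb R}\mathbb E\big(\mathsf C_1(t)\xi_0^2-h\big)_+dt\Big\}.$$
This is the integral over $[0,y]$ of the decreasing rearrangement of $\mathsf C_1(t)\xi_0^2$. It is continuous and increases strictly from zero to one.

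**Theorem 4.** *Suppose Assumptions 1 and 5 hold. Let $k$ be typical, and put*
$$M_k=\frac{\pi\varpi k^2}{\beta^2T}.$$

*(a) On an extension of the probability space there are a random covariance matrix $V$ of trace one, a random integer $J$, and $\xi\sim N(0,I_n)$ independent of $(k,V,J)$, such that*
$$\|\hat u_k-V^{1/2}\xi\|+\|V\|+\sum_{j\le n}\big|u_j'Vu_j-\mathsf C_{M_k}(j-J)\big|=o_p(1).$$

*(b) For every $y>0$, the sum of the $yM_k$ largest values of $c_{kj}^2$ converges in probability to $\Phi(y)$.*

*(c) Suppose also that, for $j\in\mathcal R$, the supports $\mathcal A_j$ are disjoint, the nonzero entries of $\lambda_j$ have equal magnitude, and $|\mathcal A_j|/s_j\to1$ uniformly. Then*
$$H_k(ys_kM_k)\xrightarrow{p}\Phi(y),\qquad\frac{\hat z_k}{s_kM_k}\xrightarrow{p}\Phi^{-1}(1/2).$$

We first show that a component is nearly uniform within the span of its neighbors. We then compute the profile of that span.

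### 4.1 Neighboring Components Are Randomly Rotated

This subsection does not use the factor structure. Let $X$ have a density, with singular values $\sigma_1>\sigma_2>\cdots$ and randomly signed pairs of singular vectors $(v_k,\hat u_k)$.

Take a run $I$ of consecutive ranks. Rotate both $(v_k)_{k\in I}$ and $(\hat u_k)_{k\in I}$ by the same independent Haar element of $SO(|I|)$. Let $\mathrm{TV}_I$ be the total variation distance between the laws of the singular vectors before and after this rotation, conditionally on $\sigma=(\sigma_k)$.

**Theorem 5.** *Let $X$ have a positive $C^2$ density $p$. Suppose that, for some positive definite $\Sigma$ and some $\kappa$,*
$$\nabla^2\log p(X)[A,A]\ge-\kappa\|A\Sigma^{-1/2}\|_F^2\quad\text{for all }X,A,\qquad\mathbb E\|X\Sigma^{-1/2}\|^2\le\kappa(n+T).$$
*Then there is a function $\Upsilon(\sigma)$ with $\mathbb E\Upsilon\le C_\kappa(n+T)$ such that the following holds. For $k_1<k_2\le\min(n,T)$ and any disjoint runs in $[k_1,k_2]$ of length at most $b$, possibly depending on $\sigma$,*
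$$\sum_I\mathrm{TV}_I\le C_{b,\kappa}\,\frac{\sigma_{k_1}}{\sigma_{k_2}}\,\Upsilon^{1/2}.$$

*Proof.* Let $\Psi=\nabla\log p(X)$. The curvature bound implies
$$p(X+A)\ge p(X)\exp\big\{\langle\Psi,A\rangle-\kappa\|A\Sigma^{-1/2}\|_F^2/2\big\}.$$
Integrating over $X$ shows that $v'\Psi\Sigma^{1/2}u$ is sub-Gaussian with variance proxy $\kappa$, for all fixed unit vectors $u,v$. A union bound over $1/4$-nets of the two spheres gives $\mathbb E\|\Psi\Sigma^{1/2}\|^2\le C\kappa(n+T)$. Set
$$\Upsilon=\mathbb E\big[\|X\Sigma^{-1/2}\|^2+\|\Psi\Sigma^{1/2}\|^2\,\big|\,\sigma\big],\qquad g_k=\mathbb E[v_k'\Psi\hat u_k\mid\sigma].$$
Since $\sigma_k\hat u_k=X'v_k$, we have $\|\Sigma^{-1/2}\hat u_k\|\le\|X\Sigma^{-1/2}\|/\sigma_k$. In particular, $|g_k|\le\Upsilon/\sigma_k$.

Given $\sigma$, the two frames of singular vectors have density proportional to $p(X)$ with respect to the product of the uniform measures. Rotate pairs $k<l$ of both frames through an angle $t$. This preserves the uniform measures. At $t=0$, the resulting matrix $X_t$ has derivatives
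$$\dot X=(\sigma_k-\sigma_l)(v_l\hat u_k'+v_k\hat u_l'),\qquad\ddot X=-2(\sigma_k-\sigma_l)(v_k\hat u_k'-v_l\hat u_l').$$

Let $\phi(t)=\log p(X_t)$ and $\mathcal I_{kl}=\mathbb E[\dot\phi(0)^2\mid\sigma]$. Integration by parts in the angle gives $\mathcal I_{kl}=-\mathbb E[\ddot\phi(0)\mid\sigma]$. Since $\ddot\phi=\nabla^2\log p[\dot X,\dot X]+\langle\Psi,\ddot X\rangle$,
$$\frac{\mathcal I_{kl}}{\sigma_k-\sigma_l}\le\frac{2\kappa\Upsilon}{\sigma_{k_2}^2}(\sigma_k-\sigma_l)+2(g_k-g_l).$$
For a fixed lag $l-k=h$, both terms on the right telescope. Summing over $k_1\le k\le k_2-h$,
$$\sum_k\frac{\mathcal I_{k,k+h}}{\sigma_k-\sigma_{k+h}}\le C_\kappa h\Upsilon\frac{\sigma_{k_1}}{\sigma_{k_2}^2}.$$
Also $\sum_k(\sigma_k-\sigma_{k+h})\le h\sigma_{k_1}$. Cauchy–Schwarz yields
$$\sum_k\mathcal I_{k,k+h}^{1/2}\le C_\kappa h\,\Upsilon^{1/2}\sigma_{k_1}/\sigma_{k_2}.$$

Finally, the $L^1$ Poincaré inequality on the compact connected group $SO(|I|)$ bounds $\int|f-\int f|$ by $C_b$ times the sum of the $L^1$ norms of the derivatives of $f$ along plane rotations. Apply it to the density on each orbit. This gives $\mathrm{TV}_I\le C_b\sum_{k<l\text{ in }I}\mathcal I_{kl}^{1/2}$. Summing over runs and over $h<b$ completes the proof. □

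Assumptions 1 and 5 imply the hypotheses of Theorem 5, with $\Sigma=\Lambda\Lambda'+I$ and bounded $\kappa$. The density of $X$ is smooth and positive because $e$ is Gaussian. Given $A$, put $A_1=L^{-1}A\Sigma^{-1}\Lambda$ and $A_2=A\Sigma^{-1}$. Then
$$A=LA_1\Lambda'+A_2,\qquad\|A_1\|_F^2+\|A_2\|_F^2\le C\|A\Sigma^{-1/2}\|_F^2.$$
The joint density $q$ of $(\varepsilon,e)$ satisfies $q(t+a)q(t-a)\ge q(t)^2e^{-C\|a\|^2}$. Take $a=(A_1,A_2)$, take square roots, and integrate over $\{L\varepsilon\Lambda'+e=X\}$. Cauchy–Schwarz gives
$$p(X+A)p(X-A)\ge p(X)^2\exp\{-C\|A\Sigma^{-1/2}\|_F^2\},$$
which implies the curvature bound.

For the norm bound, note that $\|X\Sigma^{-1/2}\|\le C\|\varepsilon\|+\|e\|$. Independent centered entries with bounded fourth moments give $\mathbb E\|\varepsilon\|\le C\sqrt n$ (Latała 2005). For an independent copy $\tilde\varepsilon$, the Efron–Stein inequality gives $\operatorname{Var}\|\varepsilon\|\le\mathbb E\max_{t,j}(\varepsilon_{tj}-\tilde\varepsilon_{tj})^2\le Cn$. The same bounds hold for $e$.

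### 4.2 The Profile of a Spectral Window

Under Assumption 5(a), $d_j=(j/K)^{-\beta}+o(1)$ on $\mathcal R$. The spacing of the $d_j$ near $x$ is $(1+o(1))/(K\varrho(x))$, where $\varrho(x)=x^{-1-1/\beta}/\beta$. Define
$$m(x)=\pi\varpi\{xK\varrho(x)\}^2/T,\qquad R(\zeta)=(S-\zeta)^{-1}.$$

**Lemma 3.** *Suppose Assumptions 1 and 5 hold. Let $\mathcal X\subset(3^{-\beta},2^\beta)$ be a compact interval, and let $K\eta\to\infty$ with $\eta=o(K/T)$. There are random integers $J_\eta(x)$, with $J_\eta(x)/K\to x^{-1/\beta}$ uniformly, such that*
$$\int_{\mathcal X}\sum_{j\in\mathcal R}\Big|\frac{\operatorname{Im}R_{jj}(x+i\eta)}{\pi K\varrho(x)}-\mathsf C_{m(x)}(j-J_\eta(x))\Big|\,dx=o_p(1).$$

*Proof.* Draw $x$ uniformly from $\mathcal X$, independently of the data, and put $\zeta=x+i\eta$. Sums over $j$ run over $\mathcal R$. In Steps 1 and 2, $\eta$ may take any value between the given one and $2K/T$, and all bounds are uniform over that range.

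*Step 1: a one-sided comparison.* Define
$$G=YY'(YY'-\zeta)^{-1},\qquad\theta=\operatorname{tr}(BG)/T,\qquad\theta_0=\operatorname{tr}G/T.$$
Then $\operatorname{Im}\theta\asymp\operatorname{Im}\theta_0\ge0$. For every $\eta\ge1/K$,
$$|\theta|+|\theta_0|\le\frac CT\sum_a\frac{\ell_a}{|\ell_a-x-i/K|}.$$
The right side has expectation at most $C\log n/s\to0$. Choose $\delta_n\to0$, with $\delta_n\ge K/T$, so that the right side is at most $\delta_n$ on an event $\mathcal G$ of probability tending to one.

For a constant $c_1\in(0,1]$ fixed in Step 2, let
$$\mathcal E(\eta)=\{|\theta|+|\theta_0|\le\delta_n,\quad\eta+\operatorname{Im}\theta_0\ge c_1K/T\}.$$
On this event, define $p_j$, $\omega$ and $\pi_j$ by
$$p_j=d_j(1-\theta)+(1-\theta_0)/s-\zeta=(1-\theta)(d_j-\omega),\qquad\pi_j=\operatorname{Im}(1/p_j).$$
We have $\operatorname{Re}\omega=x+o(1)$ and
$$\gamma:=\operatorname{Im}\omega=(1+o(1))(\eta+x\operatorname{Im}\theta),\qquad cK/T\le\gamma=o(1).\tag{5}$$
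Moreover, $\pi_j=\{1+o(1)+O(|d_j-x|)\}\gamma/|d_j-\omega|^2$. Let $J_\eta(x)$ index the $d_j$ nearest to $\operatorname{Re}\omega$. Off $\mathcal E(\eta)$, use $x$ in place of $\operatorname{Re}\omega$. Since $K\gamma\ge cM\to\infty$, the spacing of the $d_j$ and dominated convergence give, on $\mathcal E(\eta)$,
$$\sum_j\big|\pi_j-\pi K\varrho(x)\,\mathsf C_{K\varrho(x)\gamma}(j-J_\eta(x))\big|=o(K).\tag{6}$$

The $y_j$ are independent, with covariance $(d_jB+I/s)/T$. Mark with a superscript $\circ$ the quantities computed without $y_j$. The Schur complement formula reads
$$1/R_{jj}=y_j'(I-G^\circ)y_j-\zeta.$$
Its mean over $y_j$ is $p_j^\circ$. Separating eigenvalues below and above $x/2$ shows that
$$\|I-G^\circ\|_F^2\le CT(\eta+\operatorname{Im}\theta_0^\circ)/\eta.$$
The rank-one resolvent formula shows that removing $y_j$ changes $\theta$ and $\theta_0$ by at most $C/(T\eta)$. With (4), we obtain
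$$\mathbb E_{y_j}|1/R_{jj}-p_j^\circ|^2\le\frac{C|\operatorname{Im}p_j^\circ|}{T\eta},\qquad|p_j-p_j^\circ|\le\frac C{T\eta}=o(K/T).\tag{7}$$

Put $\epsilon_j=|1/R_{jj}-p_j|/|\operatorname{Im}p_j|$. The event $\mathcal E(\eta)$ is contained in its analogue without $y_j$, with both thresholds relaxed by a factor two. That analogue is contained in the original event relaxed by a factor four. On the latter, $p_j$ and $p_j^\circ$ have comparable moduli and imaginary parts, and (6) gives $\sum_j\pi_j\le CK$.

We may therefore pass to $p_j^\circ$, apply (7), and pass back:
$$\mathbb E\Big[1_{\mathcal E(\eta)}\sum_j\pi_j\epsilon_j^2\Big]\le\frac{C}{K\eta}\,K.$$
Since $\operatorname{Im}R_{jj}\ge\pi_j(1-3\epsilon_j)$, Cauchy–Schwarz gives
$$\mathbb E\Big[1_{\mathcal E(\eta)}\sum_j(\pi_j-\operatorname{Im}R_{jj})_+\Big]\le CK(K\eta)^{-1/2}.\tag{8}$$

*Step 2: the event $\mathcal E(\eta)$ is likely.* Put $g(x)=\sum_j\operatorname{Im}R_{jj}$. Separating eigenvalues at $x/2$ gives $g\le CT\operatorname{Im}\theta_0+CK\eta$.

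By (6) and (8), $g\ge K\min_{\mathcal X}\varrho$ on $\mathcal E(\eta)$, except with probability $C(K\eta)^{-1/2}$. Fix $c_1$ so that this lower bound implies $\operatorname{Im}\theta_0\ge2c_1K/T$. Halving $\eta$ reduces $\operatorname{Im}\theta_0$ by at most a factor two. Hence, on $\mathcal G$ and outside the exceptional event, $\mathcal E(\eta)$ implies $\mathcal E(\eta/2)$.

On $\mathcal G$, the event $\mathcal E(\eta)$ holds automatically for $\eta\ge K/T$. Descend dyadically from there to the given $\eta$. The exceptional probabilities form a geometric series with sum at most $C(K\eta)^{-1/2}\to0$.

*Step 3: the reverse comparison.* Theorem 1(b) determines the number of eigenvalues near $\mathcal X$, up to $o_p(K)$. Integrating the Poisson kernel therefore gives
$$\int_{\mathcal X}g\le\pi K\int_{\mathcal X}\varrho+o_p(K).$$
By (6) and Step 2, $\int_{\mathcal X}1_{\mathcal E(\eta)}\sum_j\pi_j$ equals the right side up to $o_p(K)$. Together with (8), this implies
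$$\int_{\mathcal X}\sum_j\big|\operatorname{Im}R_{jj}-1_{\mathcal E(\eta)}\pi_j\big|\,dx=o_p(K).\tag{9}$$
In particular, $g(x)/K\xrightarrow{p}\pi\varrho(x)$.

*Step 4: the width.* Let $\varpi_T=\operatorname{tr}B^2/T$ and $A=Y'(B-\varpi_TI)Y$. Since $\operatorname{tr}B=T$, we have $\|\mathbb EA\|=O(1/s)$. By (4) and (1),
$$\mathbb E\|A-\mathbb EA\|_F^2\le CM\log^2n=o(K).$$
In the eigenbasis of $S$, the diagonal entries of $A$ are $\ell_a(v_a'Bv_a-\varpi_T)$. Thus $|v_a'Bv_a-\varpi|$ averages to $o_p(1)$ over $a\in[K/2,3K]$. By Theorem 1(b), so does $1-\nu_a$, where $\nu_a=\sum_jc_{aj}^2$. Now
$$T\operatorname{Im}\theta-\varpi xg(x)=\sum_a\big(\ell_av_a'Bv_a-\varpi x\nu_a\big)\frac{\eta}{|\ell_a-\zeta|^2}.$$
The ranks in $[K/2,3K]$ contribute $o_p(K)$ in $L^1(\mathcal X)$. The other eigenvalues stay away from $\mathcal X$ with probability tending to one, and contribute at most $C\eta(\operatorname{tr}S+K)=o_p(K)$.

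Hence $T\operatorname{Im}\theta/K\xrightarrow{p}\pi\varpi x\varrho(x)$. By (5) and $\eta=o(K/T)$, we get $K\varrho(x)\gamma/m(x)\xrightarrow{p}1$. The lemma now follows from (6) and (9). □

### 4.3 Proof of Theorem 4

Choose $\Delta=o(K/T)$ with $K\Delta\to\infty$, at a slow rate fixed below. Put $\eta=\sqrt{\Delta/K}$, so that $K\eta\to\infty$ and $\eta=o(\Delta)$. Let $\mathcal X$ contain $[2^{-\beta},1]$ in its interior. Lemma 3 holds at both scales, on a slightly larger interval.

*The center is locally constant.* The function $\operatorname{Im}R_{jj}(\cdot+i\Delta)$ is the convolution of $\operatorname{Im}R_{jj}(\cdot+i\eta)$ with $\mathsf C_{\Delta-\eta}$. Points outside the larger interval contribute $O(K\Delta)$ after summing over $j\in\mathcal R$, which is $o(K)$.

Let $x$ be uniform on $\mathcal X$, and let $\tilde x-x$ have density $\mathsf C_{\Delta-\eta}$. Lemma 3 and the continuity of $\varrho$ give
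$$\sum_j\big|\mathsf C_{m(x)}(j-J_\Delta(x))-\mathbb E_{\tilde x}\mathsf C_{m(x)}(j-J_\eta(\tilde x))\big|=o_p(1).$$
Take Fourier transforms at frequency $t/m(x)$ and cancel the limiting Cauchy transform $e^{-|t|}$. For every fixed $t$,
$$\mathbb E_{\tilde x}\exp\{it(J_\eta(\tilde x)-J_\Delta(x))/m(x)\}\xrightarrow{p}1.$$
Thus $J_\eta(\tilde x)-J_\Delta(x)=o_p(M)$. The same holds when $\tilde x$ is uniform on $[x,x+\Delta]$, since that density is at most a constant multiple of the Cauchy density.

*From kernels to windows.* Let $I(x)=\{a:x\le\ell_a<x+\Delta\}$. We have
$$\|1_{[0,\Delta]}-1_{[0,\Delta]}*\mathsf C_\eta\|_{L^1}=o(\Delta).$$
We can therefore replace $\sum_{a\in I(x)}c_{aj}^2$ by $\pi^{-1}\int_x^{x+\Delta}\operatorname{Im}R_{jj}(t+i\eta)\,dt$. The error, integrated over $x$ and summed over $j\in\mathcal R$, is $o(K\Delta)$. Lemma 3 and the preceding paragraph yield
$$\int_{\mathcal X}\sum_{j\le n}\Big|\sum_{a\in I(x)}c_{aj}^2-K\Delta\varrho(x)\,\mathsf C_{m(x)}(j-J_\Delta(x))\Big|\,dx=o_p(K\Delta).\tag{10}$$
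Here Theorem 1(b) controls the terms with $j\notin\mathcal R$.

Take a grid of mesh $\Delta$ with an independent uniform shift. The integrand of (10), summed over the grid points in $\mathcal X$, is $o_p(K)$. Let $I=I(x)$ be the run of this grid containing the typical rank $k$, and set
$$V=|I|^{-1}\sum_{a\in I}\hat u_a\hat u_a'.$$
Each run is selected with probability at most $|I|/K$. Hence $|I|/(K\Delta\varrho(x))\xrightarrow{p}1$, and $\|V\|=1/|I|=o_p(1)$. Theorem 1(b) also gives $m(x)/M_k\xrightarrow{p}1$. It follows that
$$\min_{1\le J\le n}\ \sum_{j\le n}|u_j'Vu_j-\mathsf C_{M_k}(j-J)|=o_p(1).$$
Let $J$ be the smallest minimizer, which is a function of $(k,V)$.

*The Gaussian coupling.* With probability tending to one, $I\subset[K/2,3K]$ and $|I|\le b:=CK\Delta$. Moreover, $\sigma_{K/2}/\sigma_{3K}=O_p(1)$. Theorem 5, applied to the grid runs with these properties, gives
$$\sum_I\frac{|I|}K\,\mathrm{TV}_I=O_p\big(bC_{b,\kappa}\sqrt n/K\big).$$
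Let $K\Delta$ diverge slowly enough that this is $o_p(1)$.

Rotation within $I$ leaves $V$ unchanged and makes $\hat u_k$ uniform on the unit sphere of its range. Conditionally on $(k,V)$, we can therefore couple $\hat u_k$ with a standard normal $\xi$ so that $\hat u_k=V^{1/2}\xi/\|V^{1/2}\xi\|$ with probability tending to one. Since $\|V^{1/2}\xi\|\xrightarrow{p}1$, part (a) follows.

*Partial sums.* For $h\ge0$, put
$$\Gamma(h)=\sum_j\big((u_j'V^{1/2}\xi)^2-h/M_k\big)_+.$$
The conditional mean of the $j$th term is 1-Lipschitz in $u_j'Vu_j$. By (a), the conditional mean of $\Gamma(h)$ thus converges in probability to $\int\mathbb E(\mathsf C_1(t)\xi_0^2-h)_+dt$. Its conditional variance is at most $4\|V\|$, by the Gaussian Poincaré inequality. Monotonicity makes the convergence uniform on compact sets of $h$.

The sum of the $z$ largest values of $(u_j'V^{1/2}\xi)^2$ equals $\min_{h\ge0}\{hz/M_k+\Gamma(h)\}$. For $z=yM_k$, it converges to $\Phi(y)$. The square root of this sum is 1-Lipschitz in the vector, so the limit transfers to $\hat u_k$. This proves (b).

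By Theorem 1(b), $\hat u_k$ differs by $o_p(1)$ from a combination of the $u_j$ with $j/k\to1$. Under the conditions of (c), each of these spreads its squared coefficient equally over $(1+o(1))s_k$ distinct series. Part (c) follows from (b) and the continuity and strict monotonicity of $\Phi$. □

## 5 Concluding Remarks

In the model studied here, the cutoff $\sqrt n$ that Freyaldenhoven (2021) derives for economic relevance is also the point at which individual principal components stop estimating individual factors. Below it, the eigenvalues remain informative and each typical component stays within a narrow band of factors. Within that band it is a mixture, and its breadth overstates the reach of every factor in it.

The results have limits. Below the cutoff they describe almost all ranks rather than every rank. Consistency is not settled between ranks $\sqrt n/\log n$ and $\sqrt n$. Theorems 1–4 use orthogonal loadings and regularly spaced strengths, and the exact constants require Assumption 5. Finally, the results concern principal components, and do not rule out recovering small sectors by methods that use sparsity directly.
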